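# Exact Dynamical Isometry Does Not Make Training Time Independent of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal initialization lets gradient descent train deep linear networks in a number of steps that does not depend on the depth. The usual explanation is dynamical isometry, meaning that the input-output Jacobian is nearly orthogonal, and this property is believed to give the same benefit to nonlinear networks. We show that it does not. We consider bias-free networks of depth $L$ with random orthogonal weights and MaxMin, GroupSort, or Householder activations, whose Jacobians are exactly orthogonal. If the weights are kept orthogonal, fitting two points takes $\Omega(L/\log L)$ steps. This holds for every learning rate schedule and a broad class of optimizers, provided the error signal carries polynomially small noise, and it is tight for that class up to the logarithm. For MaxMin networks and noiseless gradient descent, we prove a bound of $\Omega(\sqrt{L/\log L})$ for all polynomially bounded step sizes. Finally, without the orthogonality constraint, gradient descent at stable step sizes can need $\Omega(L^{2/3})$ steps. The main tool is an invariance: training on isotropic error signals leaves the weights independent and Haar distributed.

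## 1 Introduction

Dynamical isometry is a standard design principle for very deep networks (Saxe et al., 2014; Pennington et al., 2017; Xiao et al., 2018). Its rigorous support comes from linear networks. Hu et al. (2020) proved that, under orthogonal initialization, neither the width nor the number of gradient steps has to grow with the depth. As Huang et al. (2021) put it, the speed-up "is believed to also hold for nonlinear networks when the dynamical isometry condition is satisfied."

Gradient norm preserving activations give an exact test of this belief (Chernodub and Nowicki, 2016; Anil et al., 2019; Singla et al., 2022). Combined with orthogonal weights, they make the Jacobian orthogonal at every width and depth. They are also a standard building block of certifiably 1-Lipschitz networks. Spectrally constrained networks are now known to be universal (Goujon, 2026; Murari et al., 2026), but those results do not address training.

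We prove that exact dynamical isometry does not imply depth-independent training time, even if it is maintained throughout training. The proof combines two facts. First, the orthogonal weights that keep any two inputs well separated have Haar measure exponentially small in the depth. Second, one backward pass increases the maximal density of the weights by a factor that depends only on the width and the precision of the error signal. To our knowledge, these are the first lower bounds on training time that grow with depth for networks whose gradients neither vanish nor explode.

**Notation.** The width is $m\ge3$, and $\mathbb S$ is the unit sphere of $\mathbb R^m$. Inputs of lower dimension are padded with zeros. Norms are Euclidean or spectral. We write $\mu$ for the Haar probability measure on $O(m)^L$, $t_+=\max(t,0)$, and $g\wedge h=gh^\top-hg^\top$. The letters $c,C$ denote positive absolute constants whose values may change.

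## 2 Preliminaries

### 2.1 Depth and training time: A brief review

For $W=(W_1,\dots,W_L)$ and $x\in\mathbb S$, consider the network
$$h_0=x,\qquad h_l=\phi(W_lh_{l-1}),\qquad \Phi_W(x)=h_L. \tag{1}$$
The initialization is always $W^0\sim\mu$.

**Evidence for fast training.** For $\phi=\mathrm{id}$ and output scale $\sqrt m$, Hu et al. (2020) obtain a depth-independent convergence rate at all widths above a depth-independent threshold. In the normalization (1), their step size has order $1/(mL)$. For tanh networks near their linear regime, Pennington et al. (2017) observe training times sublinear in $L$. Day et al. (2023) and Guillen and Gerken (2026) study the saturation of finite-width corrections with depth in orthogonal networks.

**Known obstructions.** The depth lower bounds of Shamir (2019) and Hu et al. (2020) concern linear networks with non-orthogonal initialization and rest on vanishing gradients. In infinitely wide ReLU networks, the angle between two inputs decays like $1/L$ (Hayou et al., 2019). Martens et al. (2021) argue that such degeneracy harms training, and Balduzzi et al. (2017) describe the related shattering of gradients. Iterated random folds of the sphere are studied by Burchard and Fortier (2013). Thus collapse at initialization is a known phenomenon. We need a large deviation bound for it at finite width, and a proof that it persists during training.

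### 2.2 Isometric activations

Given orthonormal $v_1,\dots,v_k$ with $k\ge m/3$, the *fold activation*
$$\phi(z)=z-2\sum_{j=1}^k\min(v_j^\top z,0)\,v_j$$
replaces each coordinate $v_j^\top z$ by its absolute value. MaxMin and Householder activations on pairs are examples with $k=m/2$. Since $(|a|-|b|)^2=(a-b)^2-4(-ab)_+$, a fold activation satisfies
$$\|\phi(z)-\phi(z')\|^2\le\|z-z'\|^2-4\sum_{j=1}^k\big(-(v_j^\top z)(v_j^\top z')\big)_+ \tag{2}$$
with equality. The subtracted term is the slack in the 1-Lipschitz quadratic constraint that Pauli et al. (2024) use for these activations.

GroupSort, with any group size at least two, also satisfies (2). Indeed, it is 1-Lipschitz, and its output is unchanged if one first applies MaxMin to a maximal set of disjoint pairs within each group. There are at least $m/3$ such pairs.

From now on, $\phi$ is a fold activation or GroupSort. It is positively homogeneous, and $\phi(z)=D(z)z$ with an orthogonal Jacobian $D(z)$. At a kink, we fix the Jacobian of one adjacent linear piece.

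Write $D_l=D(W_lh_{l-1})$. A *backward pass* with *error signal* $\xi\in\mathbb R^m$ computes
$$g_L=\xi,\qquad g_{l-1}=W_l^\top D_l^\top g_l .$$
For orthogonal weights,
$$\nabla_{W_l}\big(\xi^\top\Phi_W(x)\big)=W_l\,g_{l-1}h_{l-1}^\top,\qquad g_l=D_lW_l\,g_{l-1}. \tag{3}$$
The second identity says that a backward pass can also be run upwards, starting from $g_0$.

## 3 Motivation and Problem Statement

**Motivating example.** On inputs $x_1,\dots,x_N$, Riemannian gradient descent on $O(m)^L$ takes the form
$$W_l^t=W_l^{t-1}\exp\Big(-\sum_{i=1}^N g_{l-1}^{t,i}\wedge h_{l-1}^{t,i}\Big). \tag{4}$$
The step size $\eta_t$ is absorbed into the signal: $\xi^{t,i}$ is $\eta_t/2$ times the gradient of the loss with respect to $\Phi(x_i)$.

Suppose for the moment that $\phi=\mathrm{id}$. Put $Q_l=W_l\cdots W_1$ and $\Omega=\sum_i g_0^{i}\wedge x_i$. The sum in (4) equals $Q_{l-1}\Omega Q_{l-1}^\top$, so one step replaces $Q_L$ by $Q_L\exp(-L\Omega)$. With $\eta$ proportional to $1/L$, the trajectory of $Q_L$ is therefore the same at every depth.

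For instance, take a unit vector $a$, the loss $a^\top\Phi(x_2)-a^\top\Phi(x_1)$, and $\eta=2/(L\|x_1-x_2\|)$. The angle $\psi$ between $Q_L^\top a$ and $x_1-x_2$ evolves as $\psi\mapsto\psi-\sin\psi$. The two outputs separate in a few steps, whatever the depth.

**Problem statement.** Does such a guarantee survive when $\phi$ is nonlinear but the Jacobian remains orthogonal? We study this through
$$\operatorname{diam}(W)=\sup_{x,x'\in\mathbb S}\|\Phi_W(x)-\Phi_W(x')\|.$$
Let the network be followed by any $\alpha$-Lipschitz readout, trained or not. The usual scale is $\alpha=\sqrt m$, while certified classifiers use $\alpha=1$. Fitting labels $+1$ and $-1$ to accuracy $1/2$ requires
$$\operatorname{diam}(W)\ge1/\alpha. \tag{5}$$
Expressivity is no obstacle, since a GroupSort network with identity weights has diameter $2$. We ask how long training takes to reach (5).

## 4 Main Results: Lower Bounds for Isometric Networks

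Complete proofs are in Appendix A.

### 4.1 Networks that separate inputs are exponentially rare

**Lemma 1.** *Let $x\ne x'$ be unit vectors at distance $d$, let $U$ be Haar distributed on $O(m)$, and put $d'=\|\phi(Ux)-\phi(Ux')\|$. Then*
$$\mathbb E\,(d'/d)^{2m}\le e^{-cmd}.$$

**Lemma 2.** *For all $L\ge1$ and $s>0$,*
$$\mu\{W:\operatorname{diam}(W)>s\}\le\exp\big(m(C-csL)\big).$$
*In particular, $\mathbb E\operatorname{diam}(W^0)\le C/L$.*

**Proof sketch.** About $md$ of the folding hyperplanes of a layer pass between two points at distance $d$. By (2), each removes about a fraction $1/m$ of their squared distance. The moment of order $2m$ is high enough for a union bound over a net, which we apply at each dyadic scale.

### 4.2 A nearly linear lower bound for local optimizers

Training consists of passes $t=1,2,\dots$. Pass $t$ uses weights $W^{t-1}$, an input $x^t\in\mathbb S$, and a signal $\xi^t$. It produces vectors $(h_l^t,g_l^t)$. The inputs are fixed in advance. Independent data sampling and optimizer randomness are covered by conditioning.

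We call the optimizer *local* if
$$W_l^t=W_l^0R_l^t,$$
where $R_l^0=I$ and $R_l^t\in O(m)$ is a measurable function of $(h_{l-1}^\tau,g_{l-1}^\tau)_{\tau\le t}$. This function may depend on $l$ and $t$. By (3), the class contains:

- Riemannian gradient descent with exponential or Cayley updates, and projected gradient descent;
- their variants with minibatches, momentum, or layerwise normalized or orthogonalized updates;
- Adam applied to skew-symmetric $A_l$ in the parameterization $W_l=W_l^0\exp(A_l)$ (Lezcano-Casado, 2019).

Learning rates may vary arbitrarily with the layer and the time.

We say that the signals have *precision* $\beta$ if there is an $O(m)$-invariant probability measure $\nu$ such that, for every $t$,
$$\operatorname{Law}(\xi^t\mid W^0,\xi^1,\dots,\xi^{t-1})\le e^{\beta m}\,\nu. \tag{6}$$
For example, take any signal of norm at most $B$ and add independent noise that is uniform in a ball of radius $\sigma$. Then (6) holds with $\beta=\log(1+B/\sigma)$ and $\nu$ uniform in the ball of radius $B+\sigma$. The noise enters only at the output, and backpropagation is exact.

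**Theorem 1.** *Consider a local optimizer with signals of precision $\beta$. For every $n\ge0$ and measurable $\mathcal A\subset O(m)^L$,*
$$\mathbb P(W^n\in\mathcal A)\le e^{\beta mn}\mu(\mathcal A). \tag{7}$$
*Consequently, with probability at least $1-e^{-m}$,*
$$\operatorname{diam}(W^n)\le\frac{C(1+\beta)(1+n)}{L}\qquad\text{for all }n\ge0.$$

The proof compares training with a run driven by pure noise, a device related to the junk flow of Abbe and Sandon (2020). The new point is that, by (3), the noise-driven run preserves $\mu$ exactly.

**Training time.** Reaching (5) takes at least $cL/(\alpha(1+\beta))-1$ passes. For fixed $\alpha$, fixed batch size, and $B/\sigma$ polynomial in $L$, this is $\Omega(L/\log L)$ steps. The loss function plays no role.

**Certified robustness.** With a scalar 1-Lipschitz readout, the radius certified by the layerwise Lipschitz bound is the margin. After $n$ passes, one of any two oppositely labeled points has certified radius at most $C(1+\beta)(1+n)/L$.

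**Tightness.** For GroupSort, including MaxMin, there are a local optimizer and signals of precision $\log(1+4L)$ that reach diameter at least $1$ in $L$ passes (Appendix A.5). The bound is thus optimal for this class up to a logarithm.

### 4.3 Exact gradients and arbitrary step sizes

For the update (4), the noise can be removed at the cost of a square root.

**Theorem 2.** *Let $\phi$ be a fold activation. Fix $x_1,\dots,x_N\in\mathbb S$ and $B\ge1$. With probability at least $1-e^{-m}$, the following holds simultaneously for all $T\ge1$ and all signals with $\|\xi^{t,i}\|\le B$. The iterates (4) satisfy*
$$\operatorname{diam}(W^T)\le\frac{CN^2T^2\log(BLm)}{L}.$$

Reaching (5) therefore requires
$$T\ge\frac cN\sqrt{\frac{L}{\alpha\log(BLm)}}.$$
The signals may be chosen with full knowledge of the initialization. In particular, the theorem covers line searches and step sizes tuned in hindsight.

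### 4.4 Further generalization: Unconstrained weights

We now use orthogonality only at initialization, as Hu et al. (2020) do. Let $f(x)=\sqrt m\,a^\top\Phi_W(x)$, where $a^0$ is uniform on $\mathbb S$ and independent of $W^0$. Train $(W,a)$ by ordinary gradient descent, with step sizes $\eta_t\ge0$, on
$$\frac1{2N}\sum_{i=1}^N\big(f(x_i)-y_i\big)^2,\qquad x_i\in\mathbb S,\quad |y_i|\le1.$$

**Theorem 3.** *Suppose $L\ge C\sqrt m$. With probability at least $0.9$, every iterate $T$ with*
$$\sum_{t<T}\eta_t\le c\min\{L^{-1},m^{-3/2}\}$$
*satisfies $|f(x)-f(x')|\le1/2$ for all $x,x'\in\mathbb S$.*

At initialization, the parameter gradient of $f(x_i)$ has squared norm $m(L+1)$. Stability of the linearized dynamics therefore requires $\eta\le2N/(mL)$, which is the order of the step size used for linear networks. At such step sizes, fitting opposite labels takes
$$T\ge\frac cN\min\Big\{m,\frac L{\sqrt m}\Big\}$$
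steps. For fixed $N$ and $m\asymp L^{2/3}$, this is $\Omega(L^{2/3})$. Hence the theorem of Hu et al. (2020) does not extend to these nonlinear networks.

**Limitations.** Our results concern bias-free networks with Haar initialization. They do not cover trained biases, identity initialization, or activations operated near a linear regime. Theorem 1 excludes non-local rules such as coordinatewise Adam on the entries of $W_l$. We do not claim that the exponents in Theorems 2 and 3 are optimal.

## 5 Conclusion

Dynamical isometry does not by itself give depth-independent training. Linear networks and MaxMin networks with orthogonal weights both have orthogonal Jacobians. The former separate two inputs in a bounded number of steps, while the latter need a number that grows polynomially with depth. It remains open whether the nearly linear bound holds for noiseless gradient descent.

## A Technical Proofs of Main Results

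### A.1 Two facts about the sphere

If $u$ is uniform on $\mathbb S$, the density of $u_1$ is proportional to $(1-t^2)^{(m-3)/2}$. This gives the standard bounds
$$ct\le\mathbb P(\sqrt m\,|u_1|\le t)\le t\qquad(0\le t\le1). \tag{8}$$

Next, let $u$ be uniform on a unit sphere of any dimension, and let $\chi\ge0$ be bounded and monotone on $[0,1]$. Then
$$\mathbb E\prod_{i=1}^j\chi(u_i^2)\le\big(\mathbb E\chi(u_1^2)\big)^j. \tag{9}$$
Indeed, given $u_1$, the remaining coordinates are $\sqrt{1-u_1^2}$ times an independent uniform unit vector. So $\chi(u_1^2)$ and $\mathbb E[\prod_{i=2}^j\chi(u_i^2)\mid u_1]$ are oppositely monotone in $u_1^2$, and their covariance is nonpositive. Induction on $j$ gives (9).

### A.2 Proof of Lemma 1

Write
$$Ux=\sqrt{1-d^2/4}\;p+\tfrac d2\,q,\qquad Ux'=\sqrt{1-d^2/4}\;p-\tfrac d2\,q,$$
where $(p,q)$ is a uniform orthonormal pair. With $p_j=v_j^\top p$ and $q_j=v_j^\top q$,
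$$-4(v_j^\top Ux)(v_j^\top Ux')\ge d^2q_j^2-4p_j^2.$$
Let $b\in(0,1/2]$ be a constant chosen below, and set $J=\{j\le k:4mp_j^2\le bd^2\}$. Keeping only the terms $j\in J$ in (2) and using $1+t\le e^t$ gives
$$(d'/d)^{2m}\le\exp\Big(b|J|-m\sum_{j\in J}q_j^2\Big). \tag{10}$$

Condition on $p$, so that $q$ is uniform on the unit sphere of $p^\perp$. We have $q_j=(v_j-p_jp)^\top q$. The vectors $v_j-p_jp$, $j\in J$, have Gram matrix $I-p_Jp_J^\top\succeq I/2$, because $\|p_J\|^2\le b$. Hence
$$\sum_{j\in J}q_j^2\ge\frac12\sum_{i\le|J|}\tilde q_i^{\,2},$$
where $\tilde q_i$ are the coordinates of $q$ in a suitable orthonormal basis of $p^\perp$.

The variable $m\tilde q_1^{\,2}$ has mean at least $1$ and second moment at most $4$. By the Paley–Zygmund inequality, $\mathbb E\exp(-m\tilde q_1^{\,2}/2)\le\rho$ for an absolute constant $\rho<1$. Choose $b$ so that $\rho_1=\rho e^b<1$. By (9), the conditional expectation of (10) is at most $\rho_1^{|J|}$. Applying (9) to $p$, and then (8), yields
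$$\mathbb E\rho_1^{|J|}\le\big(1-(1-\rho_1)\,\mathbb P(1\in J)\big)^k\le e^{-cmd}.\qquad\square$$

### A.3 Proof of Lemma 2

*Two points.* Let $d_l$ be the distance between two fixed inputs after $l$ layers. This sequence is nonincreasing, so Lemma 1 gives
$$\mathbb E\big[d_l^{2m}1_{\{d_l>s\}}\big]\le e^{-cms}\,\mathbb E\big[d_{l-1}^{2m}1_{\{d_{l-1}>s\}}\big].$$
Therefore
$$\mathbb P(d_n>s)\le(d_0/s)^{2m}e^{-cmsn}. \tag{11}$$

*One scale.* A subset of $\mathbb S$ of diameter at most $2s$ contains an $s/4$-net of at most $17^m$ points. The layers are 1-Lipschitz. So if all pairs of net points end within distance $s/2$, the image of the subset has diameter at most $s$. By (11), this fails after $n$ layers with probability at most
$$68^{2m}e^{-cmsn/2}. \tag{12}$$

*All scales.* We may assume $s<2$. Put $s_i=2^is$, and let $i_*$ be the least index with $s_{i_*}\ge2$. For $i=i_*-1,\dots,0$, use the next
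$$n_i=\lfloor(i+1)2^{-i-2}L\rfloor$$
layers to reduce the diameter from $2s_i$ to $s_i$. We have $\sum_in_i\le L$ and $s_in_i\ge(i+1)sL/4-2$. Unused layers cannot increase the diameter.

Applying (12) conditionally at each stage bounds the failure probability by
$$e^{Cm}\sum_{i\ge0}e^{-cm(i+1)sL}.$$
If $cmsL\ge\log2$, the sum is at most twice its first term. Otherwise the claimed bound exceeds $1$ for a suitable $C$. Integrating the tail gives the bound on the expectation. $\square$

### A.4 Proof of Theorem 1

The weights $W^n$ are a measurable function of $(W^0,\xi^1,\dots,\xi^n)$. Let $\mathbb Q$ be the law under which $W^0\sim\mu$ and the signals are i.i.d. with law $\nu$, independent of $W^0$. Iterating (6) gives $\mathbb P\le e^{\beta mn}\mathbb Q$. To prove (7), it suffices to show that $W^n\sim\mu$ under $\mathbb Q$.

We have $g_0^t=(J^t)^\top\xi^t$, where the input-output Jacobian $J^t$ is orthogonal and is determined by $W^0,\xi^1,\dots,\xi^{t-1}$. Since $\nu$ is invariant, the conditional law of $g_0^t$ given these variables is $\nu$. Thus, under $\mathbb Q$, the vectors $g_0^1,\dots,g_0^n$ are i.i.d. and independent of $W^0$.

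Let $S_l=(h_l^t,g_l^t)_{t\le n}$ be the complete record at level $l$. We have just shown that $S_0$ is independent of $W^0$. By locality, $S_{l-1}$ determines every $R_l^t$ with $t\le n$. By (1) and (3),
$$h_l^t=\phi\big(W_l^0R_l^{t-1}h_{l-1}^t\big),\qquad g_l^t=D\big(W_l^0R_l^{t-1}h_{l-1}^t\big)\,W_l^0R_l^{t-1}g_{l-1}^t.$$
So $S_l$ is a function of $S_{l-1}$ and $W_l^0$.

Let $\mathcal F_l$ be the $\sigma$-field generated by $S_0,W_1^0,\dots,W_l^0$. By induction, $S_l$ and $W_1^n,\dots,W_l^n$ are $\mathcal F_l$-measurable. Given $\mathcal F_{l-1}$, the matrix $R_l^n$ is fixed and $W_l^0$ is Haar distributed. Hence $W_l^n=W_l^0R_l^n$ is Haar distributed and independent of $\mathcal F_{l-1}$. This proves $W^n\sim\mu$ under $\mathbb Q$.

Combining (7) with Lemma 2 gives
$$\mathbb P\big(\operatorname{diam}(W^n)>s\big)\le\exp\big(m(\beta n+C-csL)\big).$$
For $s=C'(1+\beta)(1+n)/L$ with $C'$ large, this is at most $e^{-m(n+2)}$. The sum over $n\ge0$ is at most $e^{-m}$. $\square$

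### A.5 Tightness of Theorem 1

Let $w=(1,\dots,1)^\top/\sqrt m$, so that GroupSort fixes $\pm w$. Use the same input $x$ in every pass, and noise of radius $\sigma=1/(4L)$. In pass $l$, choose the unit signal that, without noise, would give $g_{l-1}=W_l^\top w$. Update only layer $l$, using an orthogonal $R_l$ that maps $h_{l-1}$ to $g_{l-1}/\|g_{l-1}\|$. This rule is local, and the precision is $\log(1+4L)$.

After $L$ passes, $\|W_lh_{l-1}(x)-w\|\le2\sigma$ for every $l$. Put $r_l=\|h_l(x)+h_l(-x)\|$, so that $r_0=0$. Then
$$\|h_l(x)-w\|\le2\sigma,\qquad\|h_l(-x)+w\|\le r_{l-1}+2\sigma.$$
Thus $r_L\le4L\sigma=1$, and $\operatorname{diam}(W^L)\ge2-r_L\ge1$. $\square$

### A.6 Proof of Theorem 2

Fix $T$ and set
$$n=NT,\qquad\Lambda=7NBL,\qquad\gamma=\frac{4^{-n}}{L\sqrt m},\qquad\delta=\frac{\gamma}{L\Lambda^T}.$$
Take a $\delta$-net of the ball of radius $B$, contained in that ball, with at most $(3B/\delta)^m$ points.

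*Shadow runs.* A shadow run is specified by net points $\hat g_0^{t,i}$ and by patterns $\hat D_l^{t,i}$, each of the form $I-2\sum_{j\in J}v_jv_j^\top$. It starts from $\hat W^0=W^0$ and $\hat h_0^{t,i}=x_i$, propagates
$$\hat h_l^{t,i}=\hat D_l^{t,i}\hat W_l^{t-1}\hat h_{l-1}^{t,i},\qquad\hat g_l^{t,i}=\hat D_l^{t,i}\hat W_l^{t-1}\hat g_{l-1}^{t,i},$$
and updates its weights by (4). Call it *admissible* if each pattern reflects $v_j$ whenever $v_j^\top\hat W_l^{t-1}\hat h_{l-1}^{t,i}<-\gamma$, and does not reflect $v_j$ whenever this quantity exceeds $\gamma$.

*Every true run has a close admissible shadow.* Given a true run, round each $g_0^{t,i}$ to the net and use the true patterns. Let $\epsilon_t=\max_l\|\hat W_l^t-W_l^t\|$. By (3) and telescoping,
$$\|\hat h_l^{t,i}-h_l^{t,i}\|\le L\epsilon_{t-1},\qquad\|\hat g_l^{t,i}-g_l^{t,i}\|\le\delta+BL\epsilon_{t-1}.$$
The matrix exponential is 1-Lipschitz on skew-symmetric matrices. Therefore
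$$\epsilon_t\le(1+4NBL)\epsilon_{t-1}+2N\delta,$$
which gives $\epsilon_t\le\delta\Lambda^t\le\gamma/L$ for $t\le T$.

True and shadow preactivations thus differ by at most $\gamma$, so the shadow is admissible. Telescoping also shows that $\Phi_{W^T}$ and $\Phi_{\hat W^T}$ differ by at most $\gamma$ on $\mathbb S$. Hence
$$\operatorname{diam}(W^T)\le\operatorname{diam}(\hat W^T)+2\gamma. \tag{13}$$

*Counting shadows.* Fix the $n$ net points. Generate a random admissible shadow layer by layer, from the bottom. The record at level $l-1$ determines orthogonal matrices $\hat R_l^t$ with $\hat W_l^t=W_l^0\hat R_l^t$. After revealing $W_l^0$, choose uniformly among the $M_l$ admissible choices of all $n$ patterns of layer $l$. As in Appendix A.4, the resulting $\hat W^T$ has law $\mu$.

We have $M_l=\prod_{t,i}2^{X_{t,i}}$, where $X_{t,i}$ counts the indices $j$ with
$$|v_j^\top W_l^0\hat R_l^{t-1}\hat h_{l-1}^{t,i}|\le\gamma.$$
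Given the lower layers and their patterns, each vector $W_l^0\hat R_l^{t-1}\hat h_{l-1}^{t,i}$ is uniform on $\mathbb S$. Hölder's inequality, (9), and (8) give, conditionally on the same data,
$$\mathbb E\,M_l^2\le\max_{t,i}\mathbb E\,4^{nX_{t,i}}\le(1+4^n\gamma\sqrt m)^k\le e^{m/L}.$$
Thus $\mathbb E\prod_lM_l^2\le e^m$.

Given $W^0$, each admissible shadow is drawn with probability $1/\prod_lM_l$. So, for measurable $\mathcal A$, the Cauchy–Schwarz inequality gives
$$\mathbb P(\text{some admissible shadow ends in }\mathcal A)\le\mathbb E\Big[1_{\mathcal A}(\hat W^T)\prod_lM_l\Big]\le\sqrt{e^m\mu(\mathcal A)}.$$

*Union bound.* There are at most $(3B/\delta)^{mn}\le\exp(Cmn^2\log(BLm))$ choices of net points. Take $\mathcal A=\{\operatorname{diam}>s\}$ with $s=C'n^2\log(BLm)/L$. For $C'$ large, Lemma 2 bounds the probability that any admissible shadow ends in $\mathcal A$ by $e^{-m(T+1)}$. Summing over $T\ge1$ and using (13) with $\gamma\le1/L$ proves the theorem. $\square$

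### A.7 Proof of Theorem 3

Let $A$ be a large absolute constant. The constants $C$ in this proof do not depend on $A$. Set
$$K=\lceil A\sqrt m\rceil,\qquad\omega=A^{-2}\min\{\sqrt m/L,\;1/m\}.$$
Choose the constants in the theorem so that $L\ge K$ and $\sum_{t<T}\eta_t\le\omega/(52\sqrt m)$.

*The good event.* Let $u_0,\dots,u_L$ be the initial hidden vectors of one fixed unit input. Let $d_l$ be the diameter of the image of $\mathbb S$ under the initial layers $(l-K)_++1,\dots,l$, with $d_0=2$. Lemma 2 gives $\mathbb Ed_l\le C/\min(l,K)$ for $l\ge1$. By the Markov and Chebyshev inequalities, with probability at least $0.9$,
$$d_L\le C/K,\qquad\sum_{l<L}d_l\le C(\log K+L/K),\qquad|\langle a^0,u_L\rangle|\le5/\sqrt m.$$
Work on this event, and define
$$\theta_l=d_l+2K\omega,\qquad\zeta=|\langle a^0,u_L\rangle|+\theta_L+\omega,\qquad\epsilon_l=\omega(\theta_{l-1}+\omega+\zeta).$$
For large $A$,
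$$\theta_L+\omega\le\frac{C}{A\sqrt m},\qquad\zeta\le\frac6{\sqrt m},\qquad\sum_{l=1}^L\epsilon_l\le C\omega\Big(\log K+\frac L{\sqrt m}\Big)\le\frac CA. \tag{14}$$

*Directions.* Write $\bar h=h/\|h\|$ and $\Delta_l=W_l-W_l^0$. If $\|\Delta_l\|\le\omega$ for all $l$, then each normalized layer differs from the initial layer by at most $2\omega$ on $\mathbb S$. Telescoping over the last $\min(l,K)$ layers gives, for every unit input,
$$\|\bar h_l-u_l\|\le\theta_l. \tag{15}$$

*The induction.* Put $F=f/\sqrt m$, use the signal $g_L=a$, and write $b_l=D_l^\top g_l$. Then
$$\nabla_{W_l}F=b_lh_{l-1}^\top,\qquad F=g_l^\top h_l=b_l^\top W_lh_{l-1}.$$
We claim that at every time $t\le T$, for every layer and every unit input,
$$\|\Delta_l\|\le\omega,\qquad\|a-a^0\|\le\omega,\qquad\tfrac12\le\|h_l\|\le2,\qquad\|g_l\|\le2. \tag{16}$$
The first three bounds and (15) imply $|F|\le2\zeta$. All residuals are then at most $13$ in absolute value.

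Assume (16) at all times before $t$. Summing the updates gives
$$\Delta_l=\sum_pw_p\,b^{(p)}(\bar h^{(p)})^\top,\qquad\sum_p|w_p|\le26\sqrt m\sum_{\tau<t}\eta_\tau\le\omega/2. \tag{17}$$
Here $p$ ranges over earlier times and training examples, and $b^{(p)},\bar h^{(p)}$ are the corresponding vectors $b_l,\bar h_{l-1}$. Since $\|b^{(p)}\|\le2$, we get $\|\Delta_l\|\le\omega$. The same summation gives $\|a-a^0\|\le\omega$. Thus (15) holds at time $t$.

*Forward norms.* Let $W_l^{(p)}$ and $F^{(p)}$ be the weight and output belonging to $p$. Then
$$|\langle b^{(p)},W_l^{(p)}\bar h^{(p)}\rangle|\le2|F^{(p)}|\le4\zeta.$$
For a current direction $\bar h=\bar h_{l-1}$, (15) therefore gives
$$|\langle b^{(p)},W_l^0\bar h\rangle|\le4\zeta+4\theta_{l-1}+2\omega.$$
By (17),
$$\big|\|W_l\bar h\|^2-1\big|\le2|\langle W_l^0\bar h,\Delta_l\bar h\rangle|+\omega^2\le4\epsilon_l.$$
Since $\phi$ preserves norms, (14) yields $|\|h_l\|-1|\le C/A$. This proves the third bound in (16), and hence $|F|\le2\zeta$ at time $t$.

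*Backward norms.* From $(W_l^0)^\top b_l=g_{l-1}-\Delta_l^\top b_l$ and $\|b_l\|=\|g_l\|$, we obtain
$$\|g_{l-1}\|^2\le\|g_l\|^2+2\|g_l\|\,\|\Delta_lg_{l-1}\|.$$
So $\|g_{l-1}\|\le\|g_l\|+\|\Delta_lg_{l-1}\|$. By (15), (17), and $|\bar h_{l-1}^\top g_{l-1}|\le2|F|$,
$$\|\Delta_lg_{l-1}\|\le\omega\big(2\theta_{l-1}\|g_{l-1}\|+4\zeta\big).$$
Hence $(1-2\epsilon_l)\|g_{l-1}\|\le\|g_l\|+4\epsilon_l$. Starting from $\|g_L\|\le1+\omega$ and using (14), we get $\|g_l\|\le2$ for large $A$. This completes the induction.

Finally, (14), (15), and $|\|h_L\|-1|\le C/A$ give, for every $x\in\mathbb S$,
$$\big|f(x)-\sqrt m\,\langle a^0,u_L\rangle\big|\le\sqrt m\,(\theta_L+\omega)+\frac{C\sqrt m\,\zeta}{A}\le\frac{C}{A}.$$
The right side is at most $1/4$ for large $A$, which proves the theorem. $\square$
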